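# Competitive Analysis of the Explore/Exploit Tradeoff with a Random Ending Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distributions of the ending time allow a finite competitive ratio in the explore/exploit model of Langford, Zinkevich and Kakade. The ratio is finite exactly when the expected remaining time is always at least a fixed fraction of the elapsed time. For every distribution with finite mean, the optimal ratio equals an offline quantity and is attained by an algorithm which ignores its observations. For power-law ending times, ε-greedy is exactly optimal, while every explore-then-exploit algorithm has infinite ratio. When bounds $R_{\min}$ and $R_{\max}$ on the rewards are known, a gap appears. Under a mild condition, the ratio either stays bounded or grows at least like $\sqrt{\log(R_{\max}/R_{\min})}$, and the square root is sharp.

## 1 Introduction

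An agent rarely knows how long it will be allowed to run. Langford, Zinkevich and Kakade [8] studied the cost of this uncertainty in a model where each round is spent either improving a policy or using it. If the ending time $T$ is known, their bounds on the randomized competitive ratio are $\Omega(\log T/\log\log T)$ and $1+\ln T$. If nothing is known, the ratio is roughly $T$. Their algorithms all switch once, from exploring to exploiting. They close by remarking that switching back can help an agent which knows the *distribution* of $T$.

Can switching back help so much that the ratio becomes a constant, with no bound on either the time or the rewards? We show that it can, and we determine for which distributions it does. For example, if $\Pr[T>t]=1/(1+t)^2$, then tossing a fair coin in each round has ratio 4, and no algorithm does better.

A random ending time is the same thing as a discount sequence, and the closest earlier work besides [8] concerns discounting. Berry and Fristedt [3] showed that a Bayesian one-armed bandit reduces to a stopping problem under *regular* discounting. Theorem 2.9 is a competitive counterpart of their result, with the same condition. Hutter [7] characterized the discount sequences for which convergence of the average reward implies convergence of the discounted value. His condition is also the one that governs our question. Neither work bounds a competitive ratio.

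Random horizons have also been studied for prophet inequalities [1][6]. There an increasing hazard rate guarantees a constant ratio, whereas here heavy tails are the favorable case. Arumugam, Xu and Van Roy [2] give a Bayesian example in which unbounded rewards call for perpetual randomized exploration.

We prove the following.

1. An exact minimax formula for the ratio under any distribution with finite mean, and a criterion for its finiteness.
2. The exact ratio for power laws, and the exact ratio of explore-then-exploit algorithms for every distribution.
3. A gap between bounded ratios and ratios of order $\sqrt{\log(R_{\max}/R_{\min})}$, with distributions showing that the gap cannot be widened.

### 1.1 The abstract model

A *problem* is a bounded sequence $0\le R_0\le R_1\le\cdots$. In each round $t=0,1,\ldots$ the agent explores or exploits. Its *position* is the number of explorations made so far. At position $n$ it sees $R_n$. Exploiting pays $R_n$. Exploring pays nothing and advances the position.

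Round $t$ takes place if $T>t$. Here $T\ge1$ is a random integer with a known distribution and finite mean, independent of the agent's random bits. We exclude the trivial case $T\equiv1$. Define

$$w(t)=\Pr[T>t],\qquad W(t)=\sum_{s\ge t}w(s),\qquad m(t)=\frac{W(t)}{w(t)}=E[T-t\mid T>t].$$

Call $t$ *live* if $w(t)>0$. The expected remaining time $m(t)\ge1$ is defined for live $t$, and

$$\frac{W(t+1)}{W(t)}=1-\frac1{m(t)}.\tag{1}$$

As an example, let $T=1$ with probability $3/4$ and $T=5$ otherwise, and let the problem be

$$1\ \ 2\ \ 2\ \ 2\ \ 2\ \ \cdots$$

Always exploiting earns 2 in expectation, and so does exploring once at the start. Exploiting once, exploring once and then exploiting earns $1+3\cdot\frac14\cdot2=2.5$.

### 1.2 The analysis

The agent learns nothing about $T$ except that the game is still running. We may therefore let it produce an infinite sequence $\sigma$ of actions, called a *schedule*. Let $C_\sigma(R)$ be its reward, averaged over $T$, and let $C_*(R)=\sup_\sigma C_\sigma(R)$. An algorithm has *competitive ratio* $c$ if $E\,C_\sigma(R)\ge C_*(R)/c$ for every problem. We write $\rho$ for the infimum of these ratios over randomized algorithms.

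Two other benchmarks are useful:

$$C_1(R)=\max_n R_nW(n),\qquad C_{\rm free}(R)=\sum_t w(t)R_t .$$

The first is the best reward obtainable with a single switch. The second is the reward of an imaginary agent which both exploits and explores in every round. Both $C_*$ and the expected optimum of an agent who is also told $T$ lie between them. Our upper bounds all hold against $C_{\rm free}$, and our lower bounds all hold against $C_1$. The choice of benchmark therefore does not affect the results.

## 2 Competitive Analysis

We begin with two ways of writing the reward. Let $A_\sigma(n)$ be the sum of $w(t)$ over the rounds in which $\sigma$ exploits from a position at least $n$. Note that $A_\sigma(n)\le W(n)$. With $R_{-1}=0$,

$$C_\sigma(R)=\sum_n(R_n-R_{n-1})A_\sigma(n),\qquad C_{\rm free}(R)=\sum_n(R_n-R_{n-1})W(n).\tag{2}$$

Alternatively, number the exploitations $d=0,1,\ldots$ and let $p_0\le p_1\le\cdots$ be their positions. Exploitation $d$ occurs in round $p_d+d$, so

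$$C_\sigma(R)=\sum_d R_{p_d}\,w(p_d+d).\tag{3}$$

An algorithm is *blind* if its schedule does not depend on $R$. By (2), a blind algorithm with $E\,A_\sigma(n)\ge W(n)/c$ for all $n$ has ratio $c$. Our first lemma forces an arbitrary algorithm to meet almost the same requirement on a single problem.

**Lemma 2.1.** *(splicing) Let $n_1<\cdots<n_L$ be live, let $K>1$, and put $v_i=K^i/W(n_i)$. Suppose an algorithm earns at least $C_1/c$ on every problem with values in $\{0,v_1,\ldots,v_L\}$. Then on one such problem the numbers $a_i=E\,A_\sigma(n_i)/W(n_i)$ satisfy*

$$\sum_{j\le i}K^{j-i}a_j\ge\frac1c\qquad\text{for all } i.$$

*In particular $a_i\ge\frac1c-\frac1{K-1}$, and if $K=2$ then $\sum_ia_i\ge\frac L{2c}$.*

*Proof.* Write $a_j(R)$ for the value of $a_j$ on problem $R$. Let $R^0$ be identically zero. Given $R^{i-1}$, let $J^i$ be obtained by raising all entries from position $n_i$ onward to $v_i$. Let $R^i$ be whichever of $R^{i-1}$ and $J^i$ has the larger $a_i$.

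The two candidates are indistinguishable until position $n_i$ is reached. So for $j\le i$ they give the same value of $E[A_\sigma(n_j)-A_\sigma(n_i)]$. It follows that passing from $R^{i-1}$ to $R^i$ does not decrease any $a_j$ with $j\le i$. The final problem $R=R^L$ therefore has $a_i(R)\ge a_i(J^i)$ for every $i$.

Now consider the reward on $J^i$. Below position $n_i$ the algorithm behaves as it does on $R$, so it earns at most $\sum_{j<i}v_jW(n_j)a_j(R)$ there. From position $n_i$ onward it earns $v_iW(n_i)a_i(J^i)$. The total is at most $\sum_{j\le i}K^ja_j(R)$, while $C_1(J^i)\ge K^i$. This proves the main inequality.

The first consequence uses $a_j\le1$. The second follows by summing over $i$. □

**Corollary 2.2.** *(replay) Suppose an algorithm earns at least $C_1/c$ on every problem. Then for every problem $R'$, the supremum of $C_\sigma(R')$ over all schedules the algorithm can produce, on any input, is at least $C_{\rm free}(R')/c$.*

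*Proof.* Apply Lemma 2.1 to the live positions $0,\ldots,N$, and replay the resulting random schedule on $R'$. By (2), its expected reward is at least

$$\Big(\frac1c-\frac1{K-1}\Big)\sum_{n\le N}(R'_n-R'_{n-1})W(n).$$

Let $K\to\infty$ and take the supremum over live $N$. □

### 2.1 Results

The main parameter is

$$\alpha=\sup_{t\text{ live}}\frac t{m(t)}.$$

Hutter's condition [7] is $\alpha<\infty$. Let $\kappa(x)=(x+1)^{x+1}/x^x$, which is less than $e(x+1)$, and let $H_N=1+\frac12+\cdots+\frac1N$. Following [8], we call an algorithm *monotonic* if it never explores after it has exploited.

When only the distribution is known, the optimal ratios are as follows.

| Ending time | Monotonic algorithms | All algorithms |
|---|---|---|
| Arbitrary | $\sum_t 1/m(t)$ | $\sup_R C_{\rm free}(R)/C_*(R)$ |
| Fixed $T$ | $H_T$ | $H_T$ |
| Uniform on $\{1,\ldots,N\}$ | $2H_{N+1}-2$ | $2H_{N+1}-2$ |
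| Geometric | $\infty$ | $\infty$ |
| $w(t)=(1+t/b)^{-a}$, $a>1$, $b>0$ | $\infty$ | $a^a/(a-1)^{a-1}$ |

In all cases,

$$\tfrac12\ln(1+\alpha)\le\rho\le\kappa(\alpha).$$

A fixed $T$ attains the lower bound up to a constant factor. Power laws attain the upper bound exactly.

Suppose next that every nonzero $R_n$ is known to lie in $[R_{\min},R_{\max}]$. In [8] these bounds apply to the single value which the optimum exploits, but here the optimum may exploit many values. Let $\Phi=R_{\max}/R_{\min}$, and write $\rho(\Phi)$ for the optimal ratio.

| Ending time | Upper bound | Lower bound |
|---|---|---|
| $\alpha<\infty$ | $\kappa(\alpha)$ | $1$ |
| $\alpha=\infty$ and $m\ge2$ | $1+\ln\Phi$ | $\Omega(\sqrt{\log\Phi})$ |
| $m\ge2$ and nonincreasing | $1+\ln\Phi$ | $\Omega(\log\Phi)$ |
| The distribution of Theorem 2.12(b) | $O(\sqrt{\log\Phi}\,\log\log\Phi)$ | $\Omega(\sqrt{\log\Phi})$ |

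All implied constants are absolute. For each large $\Phi$, the infimum of $\rho(\Phi)$ over the distributions in the second row is $\Theta(\sqrt{\log\Phi})$.

### 2.2 Knowledge of the distribution only

The factor lost by not knowing $R$ turns out to equal the largest factor which an agent who knows $R$ loses by having to spend rounds on exploration.

**Theorem 2.3.** *(Know the distribution, exact ratio) We have*

$$\rho=\sup_{R:\,C_*(R)>0}\frac{C_{\rm free}(R)}{C_*(R)}.$$

*If this is finite, some blind algorithm earns at least $C_{\rm free}/\rho$ on every problem.*

*Proof.* Call the supremum $\Gamma$. Corollary 2.2 gives $\rho\ge\Gamma$.

Suppose that $\Gamma<\infty$. The schedules form a compact metric space in the product topology. Each $A_\sigma(n)$ is continuous in $\sigma$, since changing the rounds from $t$ onward changes it by at most $W(t)$. Fix a live $N$. As the distribution of $\sigma$ varies, the vectors $(E\,A_\sigma(n))_{n\le N}$ form a compact convex set.

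Suppose this set misses $\{x:x_n\ge W(n)/\Gamma\text{ for all }n\le N\}$. Strict separation then gives numbers $\delta_n\ge0$, not all zero, with

$$\max_\sigma\sum_{n\le N}\delta_nA_\sigma(n)<\frac1\Gamma\sum_{n\le N}\delta_nW(n).$$

By (2), the problem with increments $\delta_n$ has $C_*<C_{\rm free}/\Gamma$, which is impossible.

So for each $N$, some distribution on schedules has $E\,A_\sigma(n)\ge W(n)/\Gamma$ for all $n\le N$. These sets of distributions are nested and weakly compact, so they have a common member. It is the required blind algorithm. □

We now evaluate this formula. The *ε-greedy* algorithm explores with probability $\epsilon$ independently in each round.

**Theorem 2.4.** *(Know the distribution, upper bound) If $\alpha<\infty$, then ε-greedy with $\epsilon=\alpha/(\alpha+1)$ has ratio $\kappa(\alpha)$.*

*Proof.* Fix a live $n$, and let $D$ be the number of exploitations made before position $n$ is reached. Then

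$$E\,A_\sigma(n)=(1-\epsilon)\,E\,W(n+D).$$

We claim that $E\,W(n+D)\ge\epsilon^\alpha W(n)$. If $n\le\alpha$, this follows from $\Pr[D=0]=\epsilon^n$.

Suppose $n>\alpha$, and write $(x)_d=x(x+1)\cdots(x+d-1)$. By (1) and $1/m(t)\le\alpha/t$,

$$\frac{W(n+d)}{W(n)}\ge\frac{(n-\alpha)_d}{(n)_d}.$$

Since $\Pr[D=d]=\epsilon^n(1-\epsilon)^d(n)_d/d!$, the binomial series gives

$$\frac{E\,W(n+D)}{W(n)}\ge\epsilon^n\sum_{d\ge0}\frac{(n-\alpha)_d}{d!}(1-\epsilon)^d=\epsilon^n\epsilon^{\alpha-n}=\epsilon^\alpha.$$

This proves the claim. Finally, $(1-\epsilon)\epsilon^\alpha=1/\kappa(\alpha)$. □

**Theorem 2.5.** *(Know the distribution, lower bound) For every distribution, $\rho\ge\frac12\ln(1+\alpha)$.*

*Proof.* Fix a live $N$ and put $\mu=m(N)$. Let

$$R_n=\frac1{w(n)(N+\mu-n)}\quad\text{for }n\le N,$$

and let $R_n=R_N=1/W(N)$ for $n>N$. This sequence is nondecreasing, and

$$C_{\rm free}(R)=1+\sum_{s=1}^N\frac1{\mu+s}\ge\ln\Big(1+\frac N\mu\Big).$$

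Consider a schedule which exploits $x$ times before round $N$. Each of these exploitations is from a position at most $N-x$, so it contributes at most $1/(\mu+x)$. The rounds from $N$ onward contribute at most $R_NW(N)=1$. Thus $C_*(R)\le2$. Apply Theorem 2.3 and take the supremum over $N$. □

**Corollary 2.6.** *(Know the distribution, finiteness) The ratio $\rho$ is finite if and only if $\alpha$ is finite. If $T$ is unbounded and $\rho$ is finite, then deterministic alternation also has a finite ratio.*

*Proof.* The first statement combines Theorems 2.4 and 2.5. For the second, exploit in the even rounds, so that $A_\sigma(n)\ge W(2n)/2$. For $n\ge2\alpha$, equation (1) gives

$$W(2n)/W(n)\ge(1-\alpha/n)^n\ge4^{-\alpha}.$$

For the finitely many smaller $n$, the quotient $W(2n)/W(n)$ is positive. □

The proof shows that for unbounded $T$, a finite ratio prevents $W$ from decaying faster than a polynomial. Every unbounded $T$ with all moments finite therefore has $\rho=\infty$.

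**Theorem 2.7.** *(Power laws, exact ratio) Suppose $T$ is unbounded, $\alpha<\infty$, and $t/m(t)\to\alpha$. Then $\rho=\kappa(\alpha)$, so ε-greedy is optimal.*

*Proof.* Fix $0<\beta<\alpha$, and choose $t_0\ge1$ so that $t/m(t)\ge\beta$ for $t\ge t_0$. For $N>t_0$, let $R_n=0$ if $n<t_0$ and $R_n=1/W(\min(n,N))$ otherwise. Then

$$C_{\rm free}(R)\ge\sum_{t_0\le t<N}\frac1{m(t)}\ge\beta\ln\frac N{t_0}.$$

For $t\ge t_0$ we have $W(t+1)/W(t)\le e^{-\beta/t}\le(t/(t+1))^\beta$. Hence for $n\ge t_0$ and $d\ge1$, with $x=n/(n+d)$,

$$R_nw(n+d)\le\frac{W(n+d)}{m(n+d)W(n)}\le\frac{\alpha x^\beta}{n+d}=\frac\alpha d(1-x)x^\beta\le\frac{\alpha}{d\,\kappa(\beta)}.$$

In (3), the term $d=0$ is at most 1. The terms with $d\ge N$ come from distinct rounds numbered at least $N$, so they sum to at most 1. Therefore

$$C_*(R)\le2+\frac{\alpha}{\kappa(\beta)}(1+\ln N).$$

Letting $N\to\infty$ in Theorem 2.3 gives $\rho\ge\beta\kappa(\beta)/\alpha$. Now let $\beta\to\alpha$. □

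For $w(t)=(1+t/b)^{-a}$, comparison with an integral gives

$$\frac{t+b}{a-1}\le m(t)\le1+\frac{t+b}{a-1}.$$

The theorem applies with $\alpha=a-1$. Thus it is optimal to exploit with probability $1/a$ in every round, whatever the time scale $b$.

### 2.3 Monotonic algorithms

Let $M=\sum_{t\text{ live}}1/m(t)$.

**Theorem 2.8.** *(Monotonic algorithms, exact ratio) The optimal ratio among monotonic algorithms is $M$. It is infinite whenever $T$ is unbounded.*

*Proof.* If $M<\infty$, switch at position $k$ with probability $1/(m(k)M)$. Then

$$E\,A_\sigma(n)=\sum_{k\ge n}\frac{W(k)}{m(k)M}=\frac{W(n)}M,$$

so the algorithm earns exactly $C_{\rm free}/M$.

For the lower bound, fix a live $N$ and let $R_n=1/W(\min(n,N))$. Every monotonic schedule earns at most 1 on this problem, while $C_{\rm free}(R)\ge\sum_{t\le N}1/m(t)$. Apply Corollary 2.2.

If $T$ is unbounded, the factors $1-1/m(t)$ are all positive. By (1) their product is zero, so $M=\infty$. □

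Switching back is useless under the condition of Berry and Fristedt [3], which in our notation says that $m$ is nonincreasing.

**Theorem 2.9.** *(When one switch suffices) If $m$ is nonincreasing, then $\rho=M$. For bounded $T$ the converse also holds.*

*Proof.* Suppose $m$ is nonincreasing. By (1), the quotient $F_n(d)=W(n+d)/W(n)$ is nonincreasing over live $n$. On the problem used in the previous proof, (3) gives

$$C_\sigma(R)\le\sum_{d:\ p_d\text{ live}}\big(F_{p_d}(d)-F_{p_d}(d+1)\big)\le1.$$

The last step holds because $F_{p_{d+1}}(d+1)\le F_{p_d}(d+1)$. Theorem 2.3 now gives $\rho\ge M$.

Conversely, let $T$ be bounded and $\rho=M$. Only finitely many entries of $R$ matter, so by compactness some problem has $C_{\rm free}(R)=M$ and $C_*(R)=1$. On this problem the algorithm of Theorem 2.8 earns 1. It uses every live switching position with positive probability, and none earns more than 1. Hence $R_nW(n)=1$ for all live $n$.

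If $k+1$ is live, consider exploring $k$ times, exploiting once, exploring once, and then exploiting forever. This earns

$$\frac{w(k)}{W(k)}+\frac{W(k+2)}{W(k+1)}=1+\frac1{m(k)}-\frac1{m(k+1)}.$$

This cannot exceed 1, so $m(k+1)\le m(k)$. □

A fixed $T$ has $m(t)=T-t$, and the uniform distribution has $m(t)=(N-t+1)/2$. These give the corresponding rows of the first table.

### 2.4 Knowledge of the distribution, $R_{\max}$ and $R_{\min}$

When $\alpha=\infty$, some bound on the rewards is needed. The random threshold algorithm of [8, Theorem 2.11], which comes from online search [4], works for every distribution.

**Theorem 2.10.** *(Know $R_{\max}$ and $R_{\min}$, general upper bound) For every distribution, $\rho(\Phi)\le1+\ln\Phi$.*

*Proof.* Draw $G\in[R_{\min},R_{\max}]$ with $\Pr[G\le y]=(1+\ln(y/R_{\min}))/(1+\ln\Phi)$. Exploit forever once the value reaches $G$. Let $U(y)=W(n)$ for the first $n$ with $R_n\ge y$, and $U(y)=0$ if there is no such $n$. The expected reward is at least

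$$E[G\,U(G)]=\frac1{1+\ln\Phi}\int_0^{R_{\max}}U(y)\,dy=\frac{C_{\rm free}(R)}{1+\ln\Phi}.\qquad\square$$

One might expect $\log\Phi$ to be the true order whenever $\alpha=\infty$. The following distributions show that it is not.

Let $h_0,h_1,\ldots$ be positive integers with $h_{k+1}\ge h_k-1$. Divide the rounds into consecutive *steps*, where step $k$ starts at round $\tau_k$ and has length $2^{h_k}$. The *staircase* with heights $h_k$ has $w(t)=2^{h_0-h_k-k}$ on step $k$. This function is nonincreasing with $w(0)=1$, and $W(\tau_k)=2^{h_0-k+1}$. On step $k$ we have $2^{h_k}<m(t)\le2^{h_k+1}$. So $m\ge2$, and $\alpha=\infty$ if $h_k=1$ infinitely often.

**Lemma 2.11.** *(coloring) Suppose any $q+1$ consecutive indices can be colored with $c$ colors so that $h$ strictly increases along each color class. Then the staircase has $\rho(2^q)\le16c$.*

*Proof.* Explore until the first nonzero value appears, say in round $n_0$ of step $k_0$. Color the indices $k_0+1,\ldots,k_0+q+1$ and choose a color uniformly. Exploit during the second half of each step of that color, and explore in all other rounds.

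Suppose step $k$ has the chosen color. The number of exploitations before its midpoint is a sum of distinct powers of two smaller than $2^{h_k-1}$, so it is less than $2^{h_k-1}$. The position at the midpoint therefore exceeds $\tau_k$. For $\tau_{k-1}\le n<\tau_k$ we get

$$A_\sigma(n)\ge2^{h_0-k-1}\ge W(n)/8.$$

Thus $E\,A_\sigma(n)\ge W(n)/(8c)$ for $n_0\le n<\tau_{k_0+q+1}$.

In expression (2) for $C_{\rm free}$, all later positions together contribute at most

$$R_{\max}W(\tau_{k_0+q+1})\le R_{\min}W(n_0).$$

This is at most the contribution of $n_0$ alone. So the positions we have covered account for at least half of $C_{\rm free}$. □

**Theorem 2.12.** *(Know $R_{\max}$ and $R_{\min}$, square-root upper bounds)*

*(a) For each $\Phi\ge2$, some distribution with $m\ge2$ and $\alpha=\infty$ has $\rho(\Phi)\le32\lceil\sqrt{\log_2\Phi}\,\rceil$.*

*(b) There is a single distribution with $m\ge2$ and $\alpha=\infty$ for which $\rho(\Phi)=O(\sqrt{\log\Phi}\,\log\log\Phi)$ as $\Phi\to\infty$.*

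*Proof.* (a) Put $D=\lceil\sqrt{\log_2\Phi}\,\rceil$ and $h_k=D-(k\bmod D)$. Give $k$ the color $\lfloor k/D\rfloor+(k\bmod D)$. Along a color class the remainder decreases, so $h$ increases. Any $D^2+1$ consecutive indices use at most $2D$ colors. Apply Lemma 2.11.

(b) We use the bit interleaving known as Z-order. Let $Y(k)$ be the integer formed by bits $0,2,4,\ldots$ of $k$, and let $X(k)$ be formed by bits $1,3,5,\ldots$. Set

$$h_k=2^r-Y(k),\qquad\text{where $r\ge0$ is least with }k<4^r.$$

Then $h_k\ge1$, with equality at each $k=4^r-1$. Since $Y(k+1)\le Y(k)+1$, we also have $h_{k+1}\ge h_k-1$.

Let $f(y)$ be the sum, over $1\le j\le y$, of the largest power of two dividing $j$. Give $k\in[0,4^p)$ the color $X(k)+f(Y(k))$. As $f(2^p-1)=p2^{p-1}$, this uses at most $c_p=(1+p/2)2^p$ colors.

We claim that if $k<k'$ and $Y(k)\le Y(k')$, then $k'$ has the larger color. Look at the highest bit in which $k$ and $k'$ differ.

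- If its index is odd, then $X(k')>X(k)$, and $f$ is increasing.
- If its index is $2i$, then $X(k')>X(k)-2^i$. The interval $(Y(k),Y(k')]$ contains a multiple of $2^i$, so $f(Y(k'))\ge f(Y(k))+2^i$.

This proves the claim. Hence $Y$ strictly decreases along each color class.

On an interval $[u4^p,(u+1)4^p)$ with integer $u\ge1$, the height $h_k$ is a constant minus $Y(k-u4^p)$. So $c_p$ colors suffice there. The interval $[0,4^p)$ consists of $\{0\}$ and three such intervals of length $4^i$ for each $i<p$. It therefore needs at most $1+3\sum_{i<p}c_i\le3c_p$ colors.

It follows that any $4^p$ consecutive indices need at most $4c_p$ colors. Take the least $p$ with $4^p\ge1+\log_2\Phi$ and apply Lemma 2.11. □

It remains to show that no distribution with $m\ge2$ and $\alpha=\infty$ beats the square root. The combinatorial part is a pigeonhole argument in the style of Erdős and Szekeres [5].

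**Lemma 2.13.** *(good indices) Let $h_0,\ldots,h_q$ be integers with $h_{k+1}\ge h_k-1$ and $h_q\le h_0$. Call $k$ good if $h_j\le h_k+(j-k)$ for all $j\in[k,q]$. There are good indices $k_1<\cdots<k_L$ with $h_{k_1}\ge\cdots\ge h_{k_L}$ and $L\ge\sqrt q/2$.*

*Proof.* Put $g_k=h_k-k$. An index $k$ is good exactly when it maximizes $g$ on $[k,q]$. In particular $q$ is good. If $k<k'$ are consecutive good indices, then $k'$ maximizes $g$ on $(k,q]$. Hence

$$g_{k'}\ge g_{k+1}\ge g_k-2,\qquad\text{and so}\qquad h_{k'}\ge h_k-1.$$

The first good index has $g$-value at least $g_0\ge g_q+q$. Consequently there are more than $q/2$ good indices, and the first has height at least $h_0\ge h_q$.

Consider the heights of the good indices, and let $L$ be the length of their longest nonincreasing subsequence. Each value occurs at most $L$ times. Since these heights cannot skip a value on the way down, the first exceeds the minimum by at most $L-1$. Likewise the maximum exceeds the last by at most $L-1$. The first is at least the last, so fewer than $2L$ values occur. Therefore $q/2<2L^2$. □

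**Theorem 2.14.** *(Know $R_{\max}$ and $R_{\min}$, lower bound) Suppose $\alpha=\infty$ and $m(t)\ge2$ for all $t$. Let $q=\lfloor\log_8\Phi\rfloor\ge1$. Then*

$$\rho(\Phi)\ge\sqrt q/224.$$

*If $m$ is also nonincreasing, then $\rho(\Phi)\ge(q+1)/112$.*

*Proof.* We find many positions $n_i$ such that no schedule makes $\sum_iA_\sigma(n_i)/W(n_i)$ large, and then apply Lemma 2.1.

Let $t_0=0$, and let $t_{k+1}$ be the first $t$ with $W(t)\le W(t_k)/2$. By (1) and $m\ge2$,

$$W(t_k)/4\le W(t_{k+1})\le W(t_k)/2.\tag{4}$$

Put $h_k=\lfloor\log_4m(t_k)\rfloor$. Since $w$ is nonincreasing, (4) gives both $m(t_{k+1})\ge m(t_k)/4$ and $(t_{k+1}-t_k)w(t_{k+1})\le3W(t_{k+1})$. Thus

$$h_{k+1}\ge h_k-1,\qquad t_{k+1}-t_k\le3m(t_{k+1}).\tag{5}$$

*Choosing the positions.* We claim that $h_{u+q}\le h_u$ for some $u$. Otherwise $h$ gains at least 1 in every $q$ steps, and (5) gives $h_k\ge h_j+(k-j)/q-q$ for all $j\le k$. Summing a geometric series,

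$$t_k\le3\sum_{j\le k}m(t_j)\le B\,m(t_k),$$

where $B$ depends only on $q$. For $t_k\le t<t_{k+1}$ we have $W(t)>W(t_k)/2$. This implies $m(t)\ge m(t_k)/2$ and $(t-t_k)w(t)\le W(t)$. Hence $t\le(2B+1)m(t)$ for every $t$, contradicting $\alpha=\infty$.

Apply Lemma 2.13 to $h_u,\ldots,h_{u+q}$, obtaining good indices $k_1<\cdots<k_L$ in $[u,u+q]$ with $L\ge\sqrt q/2$. If $m$ is nonincreasing, all $q+1$ indices qualify, and we take them all. Put

$$n_i=t_{k_i},\qquad s_i=4^{h_{k_i}},\qquad t^*=t_{u+q}.$$

The scales $s_i$ are nonincreasing.

*Bounding one exploitation.* Fix $i$, and write $k=k_i$ and $s=s_i$. Let $d\ge0$ satisfy $n_i+d<t^*$, and choose $j$ with $t_{k+j}\le n_i+d<t_{k+j+1}$. Since $k$ is good, (5) gives

$$d+1\le3\sum_{l=1}^{j+1}m(t_{k+l})\le3\sum_{l=1}^{j+1}4^{l+1}s\le64\cdot4^js.$$

By (4), it follows that

$$\frac{W(n_i+d)}{W(n_i)}\le2^{-j}\le8\sqrt{\frac s{d+1}}.$$

Apply this bound at $d'=\lfloor d/2\rfloor$, and use $w(n_i+d)\le W(n_i+d')/(d-d'+1)$. Both $d'+1$ and $d-d'+1$ are at least $(d+1)/2$, so

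$$\frac{w(n_i+d)}{W(n_i)}\le\frac{16\sqrt{2s}}{(d+1)^{3/2}}.$$

The left side is also at most $1/m(n_i)\le1/s$. Let $\varphi(x)=\min(1,27x^{-3/2})$, which is nonincreasing and has $\int_0^\infty\varphi=27$. The two bounds combine to give

$$\frac{w(n_i+d)}{W(n_i)}\le\frac1{s_i}\varphi\Big(\frac{d+1}{s_i}\Big)\le\int_{d/s_i}^{(d+1)/s_i}\varphi(x)\,dx.\tag{6}$$

*Bounding a schedule.* Fix any schedule. For each exploitation $d$ with $p_d\ge n_1$, let $i(d)$ be the largest $i$ with $n_i\le p_d$. By (4),

$$\sum_{i=1}^L\frac{A_\sigma(n_i)}{W(n_i)}=\sum_dw(p_d+d)\sum_{i\le i(d)}\frac1{W(n_i)}\le2\sum_d\frac{w(p_d+d)}{W(n_{i(d)})}.$$

In the last sum, the terms with $p_d+d\ge t^*$ total at most $W(t^*)/W(n_L)\le1$.

For every other term we have $w(p_d+d)\le w(n_{i(d)}+d)$, and (6) applies. Because $s_{i(d)}$ is nonincreasing in $d$, the intervals $[d/s_{i(d)},(d+1)/s_{i(d)})$ are disjoint. These terms therefore total at most 27. Every schedule thus satisfies

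$$\sum_{i=1}^L\frac{A_\sigma(n_i)}{W(n_i)}\le56.$$

*Applying the splicing lemma.* Use Lemma 2.1 with $K=2$. By (4), $v_L/v_1\le2^q4^q\le\Phi$. After a change of units, all the $v_i$ therefore lie in $[R_{\min},R_{\max}]$. An algorithm with ratio $c$ must have $L/(2c)\le56$, so $c\ge L/112$. Both bounds follow. □

The assumption $m\ge2$ says that the agent always expects at least one round after the current one. Some such assumption is needed because rounds are discrete. For $w(t)=2^{1-2^t}$ we have $\alpha=\infty$ and $W(n+J)\le2^{2-2^J}W(n)$. Take $J=\lceil\log_2(2+\log_2\Phi)\rceil$, and switch at one of the first $J$ positions with a nonzero value, chosen uniformly. The final argument of Lemma 2.11 shows that this has ratio $2J=O(\log\log\Phi)$.

## 3 Application

### 3.1 Application to discounted reinforcement learning

Any summable nonincreasing discount sequence, normalized to start at 1, can play the role of $w$. Geometric discounting with $\gamma\ge\frac12$ has the constant value $m=1/(1-\gamma)\ge2$. Its ratio is therefore $\Theta(\log\Phi)$, with constants independent of $\gamma$. By Theorem 2.10 this is the worst order possible, and moving $\gamma$ toward 1 does not improve it.

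Discounting by $(1+t/b)^{-a}$ removes the need for reward bounds and makes a constant exploration rate exactly optimal. These statements concern the abstract model. As in [8], carrying them over to Markov decision processes would require handling exploration that depends on the state.

### 3.2 Application to computational search problems

Consider a machine which divides its time between improving a solution and running its best solution so far, until a random deadline. If the expected remaining time never increases, Theorem 2.9 says that one search phase followed by one production phase is optimal. Theorem 2.8 gives the distribution of the switching time whenever the ratio is finite. For instance, a deadline uniform on $\{1,\ldots,N\}$ has asymptotically twice the ratio of the known deadline $N$. For every bounded deadline whose expected remaining time increases somewhere, an optimal algorithm must sometimes return to searching.

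## 4 Conclusion

A finite competitive ratio is possible exactly when $E[T-t\mid T>t]\ge ct$ for some $c>0$ and all live $t$. When it is possible, observing the exploitation values does not improve the worst case. When it is not, and $m\ge2$, the ratio grows with the reward range at a rate between $\sqrt{\log\Phi}$ and $\log\Phi$.

Two questions remain open. We do not know whether a single distribution with $m\ge2$ and $\alpha=\infty$ achieves $O(\sqrt{\log\Phi})$ for all $\Phi$, since Theorem 2.12(b) loses a factor of $\log\log\Phi$. Also, Corollary 2.6 decides when the deterministic ratio is finite for unbounded $T$, but it does not give the value of that ratio.
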